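# A Short Soundness Proof for Monitor-Triggered Synthesis under Suffix-Closed Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In monitor-triggered temporal logic, a monitor activates either an LTL formula once or a co-safety formula repeatedly. Azzopardi, Piterman and Schneider proved that, under invariant and recurrence assumptions, a controller for the LTL part yields a controller for the whole specification. For repeating triggers they require the controller to be *tight*, and they obtain tight controllers through a chain of automata constructions. We give a shorter proof that starts from any controller for the LTL part. The composed machine restarts when the trace since the last flag satisfies the formula, and its correctness follows from a single invariant. The argument works for every suffix-closed assumption. We show separately that the machine can be made finite when the monitor and the controller are finite.

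**Keywords:** synthesis · temporal logic · monitoring · coinduction

## 1 Introduction

Reactive synthesis turns a temporal specification into a program, at a cost that for LTL is doubly exponential [9]. It therefore pays to keep tasks such as counting events out of the formula. Azzopardi, Piterman and Schneider [2] assign these tasks to a monitor $M$, which may have infinitely many configurations. The monitor observes the inputs and, when it flags, passes control to a controller for a formula $\varphi$. This happens once in a simple trigger $M{:}\varphi$. In a repeating trigger $(M;\varphi)^*$, the formula is co-safety and the monitor starts afresh each time it is fulfilled.

Their main theorem [2, Theorem 4] states that this division of labour is sound. Let the assumption $\gamma$ be a conjunction of invariants, transition invariants and recurrence properties. A controller for $\gamma\to\varphi$ can then be composed with $M$ to realise the triggered specification under $\gamma$. For repeating triggers the controller must be tight, meaning that it announces through accepting states when $\varphi$ has just been fulfilled.

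The proof for repeating triggers treats finitely many flags by induction and infinitely many by contradiction. To apply it to an ordinary controller one first needs [2, Theorem 3]. That theorem produces a tight controller by passing through an alternating, a nondeterministic and a deterministic automaton.

We observe that soundness needs none of these steps. The composed machine sees all inputs and outputs, so it can test for itself whether $\varphi$ has been fulfilled. The first successful test identifies a tight witness, by definition. The machine then returns to its initial state, and the assumption still holds of the remaining trace. It is therefore enough to examine one round.

This gives Theorem 1, which implies the theorem of [2] and weakens two of its hypotheses: the controller need not be tight, and the assumption need only be suffix-closed. The only auxiliary fact about LTL is that a satisfied co-safety formula has a finite witness, which we also prove. The proof is complete at the end of Section 4. Section 5 shows that the state bounds of the original constructions are retained as well.

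**Related Work** The logic, the theorem and the idea of alternating between a monitor and a controller all come from [2]. Its proof is the only earlier one we know of. The same authors survey other combinations of monitoring and synthesis in [3]. Regular expressions were used as triggers before, in verification [1] and in synthesis [8].

Our tools are standard. The invariant argument is coinduction, justified by the Knaster–Tarski theorem [11]. Suffix-closed properties are the stable properties of Sistla [10]. Finite witnesses for co-safety formulas go back to the informative prefixes of Kupferman and Vardi [7]; Weinhuber et al. [12] give a recent treatment that includes tight witnesses. The memory bound of Section 5.1 specialises the backward evaluation of alternating automata by Chandra, Kozen and Stockmeyer [4].

## 2 Preliminaries

Fix a finite set of propositions $\mathcal P=\mathcal P_{in}\uplus\mathcal P_{out}$ and let $\Sigma=2^{\mathcal P}$. For a trace $\sigma=\sigma_0\sigma_1\cdots$ over $\Sigma$, the segment $\sigma_i\cdots\sigma_j$ is denoted by $\sigma_{i,j}$ and the suffix $\sigma_i\sigma_{i+1}\cdots$ by $\sigma_{i,\infty}$.

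**Linear Temporal Logic** On infinite traces, $\vdash$ is ordinary LTL satisfaction. A formula is *co-safety* if it is built from $\mathbf{tt}$, $\mathbf{ff}$ and literals using $\wedge$, $\vee$, $X$ and $U$. Such formulas also have the usual semantics on non-empty finite traces [5]. Literals are evaluated at the first letter, constants and connectives have their Boolean meaning, and

- $\sigma_{i,j}\vdash X\psi$ iff $i<j$ and $\sigma_{i+1,j}\vdash\psi$;
- $\sigma_{i,j}\vdash\psi\,U\chi$ iff for some $l$ with $i\le l\le j$ we have $\sigma_{l,j}\vdash\chi$, and $\sigma_{k,j}\vdash\psi$ whenever $i\le k<l$.

The empty trace $\varepsilon$ satisfies no formula.

**Proposition 1.** *If an infinite trace $\sigma$ satisfies a co-safety formula $\varphi$, then $\sigma_{0,j}\vdash\varphi$ for all sufficiently large $j$.*

*Proof.* We use induction on $\varphi$. Constants and literals are immediate. In every other case, $\sigma\vdash\varphi$ is justified by finitely many facts $\sigma_{k,\infty}\vdash\psi$ about immediate subformulas $\psi$. For large $j$ all the corresponding facts $\sigma_{k,j}\vdash\psi$ hold, and they justify $\sigma_{0,j}\vdash\varphi$. ∎

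**Mealy Machines** A Mealy machine $C$ has a set of states $S$ and an initial state $s_0$. For each state $s$ and input $I\subseteq\mathcal P_{in}$ it has exactly one transition $s\xrightarrow{I/O}s'$, with output $O\subseteq\mathcal P_{out}$. The *letter* of this transition is $I\cup O$. The machine *produces* the sequences of letters along its infinite runs from $s_0$, and it *realises* a specification if all these traces satisfy it. As in [2], the state set may be infinite, so that monitors with unbounded variables can be accommodated.

**Flagging Monitors** A monitor $M$ in [2] is an automaton with variables, guards and actions. We need only the following features of its semantics. It has a set $K$ of configurations, which are pairs of a state and a valuation, and some of them are *flagging*. It starts in a non-flagging configuration $c_0$, and on input $I$ it moves from $c$ to a unique configuration $\delta(c,I)$. After a flagging configuration it stays in a non-flagging sink.

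We write $\sigma_{i,j}\Vdash M$ if the inputs of $\sigma_{i,j}$ lead from $c_0$ to a flagging configuration. This holds for at most one prefix of any trace.

## 3 Triggers and Assumptions

We recall the specification language of [2], starting with the notion that marks the end of a round.

**Definition 1 (Tight Witness).** A finite trace $u$ is a *tight witness* for a co-safety formula $\varphi$, written $u\Vdash\varphi$, if $u$ satisfies $\varphi$ and none of its proper prefixes does.

**Definition 2 (Trigger Semantics).** Let $M$ be a monitor and $\varphi$ an LTL formula, which in items 2 and 3 must be co-safety.

1. $\sigma\vdash M{:}\varphi$ iff $\sigma_{i,\infty}\vdash\varphi$ for every $i$ with $\sigma_{0,i}\Vdash M$.
2. $\sigma_{0,j}\vdash M;\varphi$ iff $\sigma_{0,i}\Vdash M$ and $\sigma_{i,j}\Vdash\varphi$ for some $i\le j$.
3. The infinite traces satisfying $(M;\varphi)^*$ form the greatest fixed point of the monotone operator
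$$\Phi(L)=\{\sigma \mid \forall i\cdot\ \sigma_{0,i}\Vdash M\implies\exists j\ge i\cdot\ \sigma_{0,j}\vdash M;\varphi\ \wedge\ \sigma_{j+1,\infty}\in L\}.$$

Item 1 follows the prose of [2, Definition 3], and it implies the existentially quantified formula displayed there. Item 3 appears there as a recursive equation. Its greatest solution is the intended one, since the examples and the proof in [2] admit infinitely many rounds.

By the Knaster–Tarski theorem [11], the greatest fixed point of a monotone operator $\Phi$ on sets contains every $W$ with $W\subseteq\Phi(W)$.

**Definition 3 (Specification).** A *specification* $\pi$ has the form $\gamma\to M{:}\varphi$ or $\gamma\to(M;\varphi)^*$, where the *assumption* $\gamma$ is an LTL formula and $\to$ is implication. In both cases $t(\pi)$ denotes $\gamma\to\varphi$. The assumption is *suffix-closed* if $\sigma\vdash\gamma$ implies $\sigma_{i,\infty}\vdash\gamma$ for all $i$.

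The theorem of [2] concerns conjunctions of formulas $G\beta$ and $GF\alpha$. Here $\alpha$ is propositional, and $\beta$ is a positive Boolean combination of formulas of the forms $\alpha$ and $X\alpha$. We call such assumptions *basic*. They are suffix-closed because every conjunct begins with $G$.

**Definition 4 (Tight Realisation).** Let $C$ be a Mealy machine with a set of accepting states, and call a finite trace *accepted* if it labels a run from $s_0$ to such a state. For co-safety $\varphi$, the machine *tightly realises* $\gamma\to\varphi$ if it realises this formula and every produced trace that satisfies $\gamma$ has an accepted prefix, the shortest of which is a tight witness for $\varphi$.

## 4 Composing a Monitor with a Controller

Fix a specification $\pi$ with monitor $M$ and formula $\varphi$, and a Mealy machine $C$. While $C$ is running, the composed machine keeps a *log* of the letters since the flag.

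**Definition 5 (Composition).** The Mealy machine $M\blacktriangleright C$ has states $K\uplus(S\times\Sigma^*)$ and initial state $c_0$. On input $I$ it acts as follows.

1. In state $c\in K$, if $\delta(c,I)$ is not flagging, it outputs $\emptyset$ and moves to $\delta(c,I)$. Otherwise it handles this same input as it would in state $(s_0,\varepsilon)$.
2. In state $(s,u)$, where $s\xrightarrow{I/O}s'$ in $C$, it outputs $O$ and forms the log $u'=u\,(I\cup O)$. If the trigger is repeating and $u'\vdash\varphi$, it *restarts* by moving to $c_0$. Otherwise it moves to $(s',u')$.

The monitor is only executed, so the construction requires no analysis of its configurations.

**Theorem 1.** *Let $\pi$ be a specification with monitor $M$ and a suffix-closed assumption $\gamma$. If $C$ realises $t(\pi)$, then $M\blacktriangleright C$ realises $\pi$.*

*Proof.* Let $W$ be the set of traces that are produced by $M\blacktriangleright C$ and satisfy $\gamma$. Take any $\sigma\in W$ and any $i$ with $\sigma_{0,i}\Vdash M$. No shorter prefix flags, so $C$ is started at step $i$. Up to and including the first restart, the log formed at step $j\ge i$ is $\sigma_{i,j}$.

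If there is no restart, then $C$ produces $\sigma_{i,\infty}$. This suffix satisfies $\gamma$, and hence $\varphi$. This proves the theorem for simple triggers, which never restart.

For a repeating trigger a restart must occur, since otherwise $\sigma_{i,\infty}\vdash\varphi$ and, by Proposition 1, some log passes the test. Let the first restart be at step $j$. Then $\sigma_{i,j}$ is the first log to satisfy $\varphi$, so it is a tight witness and $\sigma_{0,j}\vdash M;\varphi$. The machine is now in its initial state and $\gamma$ is suffix-closed, so $\sigma_{j+1,\infty}\in W$. Hence $W\subseteq\Phi(W)$, and every trace in $W$ satisfies $(M;\varphi)^*$. ∎

Theorem 4 and Corollary 1 of [2] follow.

**Corollary 1.** *Let $\pi$ have monitor $M$ and a basic assumption.*

1. *If $C$ realises $t(\pi)$, tightly in the case of a repeating trigger, then $M\blacktriangleright C$ realises $\pi$.*
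2. *The specification $\pi$ is realisable whenever $t(\pi)$ is realisable or $M$ never flags.*

*Proof.* Basic assumptions are suffix-closed and tight realisation implies realisation, so Theorem 1 applies. If $M$ never flags, every trace satisfies $\pi$. ∎

## 5 The Size of the Composition

For a simple trigger the log is never consulted, so $|K|+|S|$ states suffice. We now bound the memory needed for repeating triggers.

### 5.1 Arbitrary Controllers

**Proposition 2.** *For a repeating trigger whose formula $\varphi$ has $n$ subformulas, $M\blacktriangleright C$ produces the same traces as a machine with at most $|K|+|S|\cdot2^{2^n}$ states.*

*Proof.* For a letter $a$ and a set $T$ of subformulas of $\varphi$, define a set $f_a(T)$ of subformulas by structural recursion. Literals are evaluated at $a$, constants and connectives have their Boolean meaning, and

- $X\psi\in f_a(T)$ iff $\psi\in T$;
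- $\psi\,U\chi\in f_a(T)$ iff $\chi\in f_a(T)$, or both $\psi\in f_a(T)$ and $\psi\,U\chi\in T$.

Let $f_\varepsilon$ be the identity and $f_{a_0\cdots a_k}=f_{a_0}\circ\cdots\circ f_{a_k}$. The clauses above unfold the finite-trace semantics by one letter, so $f_u(\emptyset)$ is the set of subformulas satisfied by $u$. Putting $Z_u=\{T\mid\varphi\in f_u(T)\}$, we obtain
$$u\vdash\varphi\iff\emptyset\in Z_u,\qquad\qquad Z_{ua}=f_a^{-1}(Z_u).$$
The machine can therefore store $Z_u$ instead of $u$, and $Z_u$ takes at most $2^{2^n}$ values. ∎

This also recovers [2, Theorem 3]. Given $C$ realising $\gamma\to\varphi$, run it together with $Z_u$ and accept when $\emptyset\in Z_u$. The resulting machine accepts exactly those prefixes of its traces that satisfy $\varphi$, so by Proposition 1 it realises the formula tightly. The overhead is doubly exponential in $\varphi$, as in [2].

### 5.2 Tight Controllers

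The composition in [2] has states $K\uplus S$ and restarts whenever $C$ accepts. The tight controllers built there and in Section 5.1 accept exactly when the log satisfies $\varphi$, so for them the log can simply be dropped. For arbitrary tight controllers, restarting on acceptance can fail if $\gamma$ mentions outputs.

For example, let $o$ be an output, let $\gamma=G\neg o$ and $\varphi=\mathbf{ff}$, and let $M$ flag immediately. Let $C$ output $\emptyset$ twice and then remain in an accepting state that outputs $\{o\}$, with no other state accepting. No trace of $C$ satisfies $\gamma$, so $C$ is vacuously tight. Restarting it on acceptance gives a machine that never outputs $o$. This machine satisfies $\gamma$ and violates $(M;\mathbf{ff})^*$.

The state set $K\uplus S$ is nevertheless sufficient, provided that such spurious acceptances are ignored.

**Proposition 3.** *If $\gamma$ is basic, $\varphi$ is co-safety and $C$ tightly realises $\gamma\to\varphi$, then a machine with states $K\uplus S$ realises $\gamma\to(M;\varphi)^*$.*

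*Proof.* Call a transition of $C$ with letter $a$ and target $s'$ *closing* if $s'$ is accepting and $av\vdash\gamma$ for some infinite trace $v$ that $C$ produces from $s'$. Tightness and suffix closure give:

(∗) If $C$ produces $w$ and $w\vdash\gamma$, then the run on $w$ has a closing transition, and the first one ends a tight witness for $\varphi$.

Indeed, the first transition into an accepting state is closing, with the remainder of $w$ serving as $v$.

In Definition 5, drop the log and restart on closing transitions. Take $\sigma$ and $i$ as in the proof of Theorem 1. A restart occurs, since otherwise $w=\sigma_{i,\infty}$ contradicts (∗). Let the first restart be at step $j$, and let $v$ witness that its transition is closing. Then $C$ produces $w=\sigma_{i,j}v$.

Any two consecutive letters of $w$ are consecutive in $\sigma$ or in $\sigma_jv$, so $w$ satisfies the conjuncts $G\beta$ of $\gamma$. It satisfies the conjuncts $GF\alpha$ because $v$ does. By (∗), $\sigma_{i,j}\Vdash\varphi$, and the proof ends as that of Theorem 1. ∎

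## 6 Discussion

The proof of Theorem 1 uses the assumption only to pass from a trace to its suffixes. It therefore covers $G\psi$ for every LTL formula $\psi$, including response assumptions such as $G(a\to Fb)$.

For assumptions over inputs alone, suffix closure is also necessary if the theorem is to hold for all monitors and formulas. Suppose that $\sigma\vdash\gamma$ and $\sigma_{i,\infty}\not\vdash\gamma$, and let $M$ always flag at step $i$. Every machine realises $\gamma\to\gamma$, yet every machine violates $\gamma\to M{:}\gamma$ on the inputs of $\sigma$.

Like the original theorem, ours gives only a sufficient condition for realisability. As noted in [2], a monitor may flag only in circumstances where an otherwise unrealisable formula can be enforced.

## 7 Conclusions

We have reproved the soundness of monitor-triggered synthesis and extended it to suffix-closed assumptions and to controllers that need not be tight. Testing the formula on the log takes tight synthesis out of the correctness argument. Checking one round replaces the case analysis and the induction on the number of flags. An automaton for the formula is needed only to bound the memory.
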